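# Finite length and oscillation bounds for multiscale gradient dynamics. Applications to coupled systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and Czarnecki proved weak convergence of the trajectories of $\dot z+\partial\Phi(z)+\beta(t)\partial\Psi(z)\ni0$, for convex $\Phi,\Psi$ and nondecreasing $\beta$. We bound the movement of these trajectories.

In finite dimension, let $\Psi$ be $\frac12\operatorname{dist}^2(\cdot,C)$ or $\frac12\|Ax-By\|^2$. Suppose that a Lagrange multiplier exists and that $t\dot\beta/\beta$ eventually lies between two positive constants. Then their condition $\int^\infty dt/\beta<\infty$ implies finite length. If $t/\beta(t)$ is also eventually monotone, the condition is necessary for this to hold for all data.

In Hilbert space, under their hypotheses, each coordinate makes $O(\eta^{-2})$ jumps of size $\eta$, outside a set of times of arbitrarily small logarithmic measure. No times need be removed when $t\dot\beta/\beta$ is bounded.

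When $t\dot\beta/\beta\to\infty$, finite length and the unrestricted jump bound can both fail in $\mathbb R^3$. They hold again under a stronger qualification, a Hölder error bound and $\dot\beta\le k\beta$.

## 1. SETTING

- $H$ is a real Hilbert space.
- $\Phi:H\to\mathbb R\cup\{+\infty\}$ and $\Psi:H\to[0,+\infty]$ are closed, convex and proper, and $C=\Psi^{-1}(0)$.
- $S=\operatorname{argmin}_C\Phi$ is nonempty, and we normalize $\min_C\Phi=0$.
- $\beta:[0,\infty)\to(0,\infty)$ is nondecreasing and of class $C^1$.

A *trajectory* is a map $z:[0,\infty)\to H$, absolutely continuous on bounded intervals, such that almost everywhere
$$\dot z(t)+\partial\Phi(z(t))+\beta(t)\partial\Psi(z(t))\ni0.\tag{MAG}$$

The main theorem of Attouch and Czarnecki ([1, Theorem 3]; see [2, Theorem 3.1]) gives $z(t)\rightharpoonup z_\infty\in S$, $\Psi(z(t))\to0$ and $\Phi(z(t))\to0$. Its hypotheses are:

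- $(\mathcal H_0)$ $\partial\Phi+N_C$ is maximal monotone.
- $(\mathcal H_1)$ $\int_0^\infty\beta\,[\Psi^*(p/\beta)-\sigma_C(p/\beta)]\,dt<\infty$ for every $p$ in the range of $N_C$.
- $(\mathcal H_2)$ $\dot\beta\le k\beta$ for some $k$ and all large $t$.

Here $N_C$ is the normal cone and $\sigma_C$ the support function of $C$. The theorem leaves open how far a trajectory travels and how often it oscillates. These are the questions we study.

### Earlier work

Attouch, Cabot and Czarnecki [3] introduced a summability condition on $\inf(\Phi+\beta(t)\Psi)$ in place of $(\mathcal H_1)$. Boţ, Chenchene, Csetnek and Hulett [8] obtained weak convergence and rates for the values with power parameters. Freund and Pischke [13] give rates of metastability for quasi-Fejér monotone dynamics. Jump bounds are classical for martingales and linear ergodic averages; see [5] for the latter.

Bounded autonomous convex gradient curves in $\mathbb R^n$ have finite length because they are self-contracted [14, 11]. Trajectories of (MAG) need not be self-contracted, and even the path of penalized minimizers can have infinite length [7]. We know of no published length or jump bound for (MAG) with general convex $\Phi$.

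### Assumptions

Put $c(t)=-\inf_H\big(\Phi+\frac12\beta(t)\Psi\big)$, a nonnegative nonincreasing function. Whenever an exponent $r>1$ is given, put $\gamma=\beta^{-1/(r-1)}$. Each statement below specifies which of the following conditions it uses.

- $(\mathcal A)$ $\int_0^\infty c(t)\,dt<\infty$.
- $(\mathcal G)$ $\bar k:=\sup_{t>0}t\dot\beta(t)/\beta(t)<\infty$.
- $(\mathcal Q)$ $(\mathcal H_2)$ holds; the cone generated by $\operatorname{dom}\Phi-C$ is a closed subspace; $\Psi\ge\alpha\operatorname{dist}^r(\cdot,C)$ for some $\alpha>0$ and $r>1$; and $\int_0^\infty\gamma<\infty$.

Up to the factor $\frac12$, $(\mathcal A)$ is the condition of [3]. It follows from $(\mathcal H_0)$ and $(\mathcal H_1)$. Indeed, for $a\in S$, $(\mathcal H_0)$ provides $p\in N_C(a)$ with $-p\in\partial\Phi(a)$, and then
$$c\le\tfrac\beta2\big[\Psi^*(2p/\beta)-\sigma_C(2p/\beta)\big].$$
The same multiplier gives $\Phi\ge-\|p\|\operatorname{dist}(\cdot,C)$.

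Condition $(\mathcal Q)$ implies $(\mathcal H_0)$ by the Attouch–Brezis sum rule [4]. It therefore implies $c=O(\gamma)$, and hence $(\mathcal A)$.

### Contents

Section 2 treats Hilbert spaces. Section 3 proves our main result, on finite length. Section 4 gives counterexamples for slow and fast penalties, and Section 5 specializes to coupled systems.

We write $\varphi_t=\Phi+\beta(t)\Psi$ and $E(t)=\varphi_t(z(t))$. The function $E$ is lower semicontinuous. For almost every $s$,
$$\langle\dot z(s),\zeta-z(s)\rangle\ge E(s)-\varphi_s(\zeta)\qquad\text{for all }\zeta\in H.\tag{1}$$
Constants hidden in $\lesssim$ may depend on the data and the trajectory, but not on times or integer indices.

## 2. FROM WEAK CONVERGENCE TO OSCILLATION BOUNDS

Given $G\subset[0,\infty)$ and $M\ge0$, consider the inequality
$$\sum_{i=1}^N|\langle z(t_i)-z(s_i),v\rangle|\le\|v\|\sqrt{MN},\tag{2}$$
required for all $v\in H$, all $N$ and all times $s_1<t_1\le s_2<\dots<t_N$ in $G$.

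If every term on the left is at least $\eta$, we say that $\langle z,v\rangle$ makes $N$ *jumps of size $\eta$*. Thus (2) allows at most $M\|v\|^2/\eta^2$ such jumps with endpoints in $G$.

**Theorem 1.** *Suppose $(\mathcal A)$. Let $z$ be a trajectory and put $K=\operatorname{dist}^2(z(0),S)+2\int_0^\infty c$. Then:*

- *(i) For every $\delta>0$, (2) holds with $M=(12+4/\delta)K$ on a set $G$ such that $\int_{(0,\infty)\setminus G}dt/t\le\delta$.*
- *(ii) Under $(\mathcal G)$, (2) holds on $[0,\infty)$ with $M=(16+8\bar k)K$. Under $(\mathcal Q)$, it holds on $[0,\infty)$ with some finite $M$.*
- *(iii) Under $(\mathcal H_2)$, $z(t)$ converges weakly to a point of $S$, $\Phi(z(t))\to0$ and $\beta(t)\Psi(z(t))\to0$.*

Part (iii) is the conclusion of Attouch and Czarnecki. Its proof and Lemma 1 follow their argument in [2].

**Lemma 1.** *Suppose $(\mathcal A)$. Let $a$ be the projection of $z(0)$ on $S$, and let $h=\frac12\|z-a\|^2$. Then*
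$$h(t)+\int_0^t(E+c)\le\frac K2,\qquad\int_0^\infty E_+\le\frac K2,\qquad\int_0^\infty\beta\Psi(z)\le K.$$
*In particular $\|z(t)-a\|^2\le K$.*

*Proof.* By (1), $\dot h\le-E$. By the definition of $c$, $E+c\ge\frac12\beta\Psi(z)\ge0$. Integrate, and use $E_+\le E+c$. ∎

**Lemma 2.** *Suppose $(\mathcal A)$, and let $w>0$ be of class $C^1$. For almost every $s>0$ and every $t>s$,*
$$w(t)E(t)\le w(s)E(s)+\int_s^t\Big[\dot wE+w\big(\dot\beta\Psi(z)-\|\dot z\|^2\big)\Big].\tag{3}$$

*Proof.* Let $E(s)<\infty$. Integrating (1) over $[s,s+\rho]$ with the fixed test point $z(s)$ gives
$$\tfrac12\|z(s+\rho)-z(s)\|^2+\int_0^\rho\big(E(s+\tau)-E(s)\big)d\tau\le\Psi(z(s))\int_0^\rho\big(\beta(s+\tau)-\beta(s)\big)d\tau.$$
Multiply by $2\chi(s)/\rho^2$, where $0\le\chi\in C_c^\infty(0,\infty)$. Integrate in $s$ and let $\rho\to0$. We use Fatou's lemma in the first term, move the translation onto $\chi$ in the second, and use dominated convergence on the right.

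This shows that $\|\dot z\|^2$ is locally integrable on $(0,\infty)$ and that $\dot E\le\dot\beta\Psi(z)-\|\dot z\|^2$ in the sense of distributions. Hence (3) holds for $s<t$ outside a null set. Lower semicontinuity of $E$ extends it to every $t$. ∎

*Proof of Theorem 1(iii).* Average (3), with $w=1$, over $s\in(t-1,t)$. For large $t$ this gives
$$E(t)\le\int_{t-1}^t\big(E_++k\beta\Psi(z)\big)\to0.$$
Since $E\ge\frac12\beta\Psi(z)-c$ and $c\to0$, both $\beta\Psi(z)$ and $\Phi(z)$ tend to $0$. All weak cluster points therefore lie in $S$. For each $a\in S$ we have $\frac d{dt}\frac12\|z-a\|^2\le c$, so $\|z-a\|$ converges. Opial's lemma gives weak convergence. ∎

**Lemma 3.** *Under $(\mathcal Q)$ there are $T,\kappa>0$ such that, for almost every $s\ge T$ and every $t>s$,*
$$E(t)+\tfrac12\int_s^t\|\dot z\|^2\le E(s)+\kappa\gamma(s).\tag{4}$$

*Proof.* Let $V$ be the closed subspace generated by $\operatorname{dom}\Phi-C$. Consider the multifunction that sends $(x,\tau)\in\operatorname{epi}\Phi$ to $x-C\subset V$. Its graph is closed and convex, and its range is absorbing in $V$. By the Robinson–Ursescu open mapping theorem [15], there are $\rho,R>0$ such that each vector of $V$ of norm at most $\rho$ equals $x_1-x_2$, with $x_2\in C$, $\|x_1\|\le R$ and $\Phi(x_1)\le R$.

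Let $x=z(t)$ at a time where (1) holds, and suppose $d=\operatorname{dist}(x,C)>0$. Decompose $-\rho(x-P_Cx)/d$ as above. With $\theta=d/(d+\rho)$,
$$\hat x:=(1-\theta)x+\theta x_1=(1-\theta)P_Cx+\theta x_2\in C.$$
The trajectory is bounded, and $\Phi$ is bounded below on it. Hence $\|\hat x-x\|\lesssim d$ and $\Phi(\hat x)-\Phi(x)\lesssim d$. Testing (1) with $\hat x$ gives
$$\beta\Psi(z)\lesssim\Psi(z)^{1/r}(1+\|\dot z\|),$$
which is also true when $d=0$.

Where $\|\dot z\|\le1$, it follows that $\Psi(z)\lesssim\beta^{-r/(r-1)}$, so $\dot\beta\Psi(z)\lesssim-\dot\gamma$. Where $\|\dot z\|>1$, $(\mathcal H_2)$ gives $\dot\beta\Psi(z)\lesssim\Psi(z)^{1/r}\|\dot z\|^2$.

By Theorem 1(iii), $\Psi(z)\to0$. So $\dot\beta\Psi(z)\le\frac12\|\dot z\|^2-\kappa\dot\gamma$ for almost all large times. Insert this in (3) with $w=1$. ∎

**Lemma 4.** *Suppose $(\mathcal A)$. For $t>0$, the function $u(s)=\langle z(s)-a,z(t)-a\rangle$ has total variation at most $2K+2tE_+(t)$ on $[0,t]$.*

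*Proof.* Put $\mu=-\dot h-E\ge0$. By Lemma 1 and $E\ge-c$, we have $\int_0^t\mu\le K/2-h(t)$. For $s\le t$ we have $\varphi_s(z(t))\le E(t)$, so (1) yields
$$\dot u(s)=\langle\dot z(s),z(t)-z(s)\rangle+\dot h(s)\ge-\mu(s)-E_+(t).$$
Now use $\int_0^t|\dot u|=u(t)-u(0)+2\int_0^t(\dot u)_-$, together with $u(t)=2h(t)$ and $|u(0)|\le K$. ∎

*Proof of Theorem 1(i) and (ii).* Suppose that $tE_+(t)\le L$ for all positive $t\in G$. Put $\Delta_i=z(t_i)-z(s_i)$. Lemma 4, applied at $s_j$ and at $t_j$, gives
$$\sum_{i<j}|\langle\Delta_i,\Delta_j\rangle|\le4K+4L.$$
Also $\|\Delta_j\|^2\le4K$. For every choice of signs, therefore,
$$\Big\|\sum_{i=1}^N\pm\Delta_i\Big\|^2\le N(12K+8L).$$
Choosing the signs of $\langle\Delta_i,v\rangle$ proves (2) with $M=12K+8L$.

For (i), take $G=\{0\}\cup\{t>0:tE(t)\le K/(2\delta)\}$ and use $\int E_+\le K/2$.

For (ii), integrate (3), with $w=1$, over $s\in(0,t)$:
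$$tE(t)\le\frac K2+\int_0^t\tau\dot\beta(\tau)\Psi(z(\tau))\,d\tau.$$
Under $(\mathcal G)$ we can take $L=(\frac12+\bar k)K$. Under $(\mathcal Q)$, this inequality bounds $tE(t)$ on $(0,2T]$. For $t\ge2T$, integrating (4) over $s\in(T,t)$ gives $(t-T)E(t)\le K/2+\kappa\int_0^\infty\gamma$. ∎

## 3. FINITE LENGTH: THE FINITE DIMENSIONAL CASE

**Theorem 2.** *Let $\dim H<\infty$, and suppose that one of the following holds.*

- *(a) $\Psi=\psi^r/r$, where $r>1$ and $\psi\ge0$ is closed and convex; $\Phi+\lambda\psi\ge0$ for some $\lambda>0$; and*
$$0<\liminf_{t\to\infty}\frac{t\dot\beta}{\beta}\le\limsup_{t\to\infty}\frac{t\dot\beta}{\beta}<\infty,\qquad\int_0^\infty\gamma\,dt<\infty.$$
- *(b) $(\mathcal A)$ and $(\mathcal G)$ hold, and $\int_1^\infty\sqrt{c(t)/t}\,dt<\infty$.*
- *(c) $(\mathcal Q)$ holds, and $\int_1^\infty\sqrt{\gamma(t)/t}\,dt<\infty$.*

*Then every trajectory satisfies $\int_0^\infty\|\dot z\|\,dt<\infty$ and converges to a point of $S$.*

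**Interpretation.** For $\Psi=\frac12\operatorname{dist}^2(\cdot,C)$ with $C\ne H$, the multiplier inequality in (a) follows from $(\mathcal H_0)$, and the integral condition is exactly $(\mathcal H_1)$. Finite dimension is needed even for $\Psi=0$, by Baillon's example [6].

The proof samples the trajectory at dyadic times. After one coordinate is added, the samples split into finitely many self-contracted sequences.

A sequence $(x_l)$ is *self-contracted* if $\|x_{l'}-x_{l''}\|\le\|x_l-x_{l''}\|$ whenever $l\le l'\le l''$. We use the following result, which is [11, Theorem 3.3] applied to piecewise constant curves:

> A finite self-contracted sequence in $\mathbb R^n$ satisfies $\sum_l\|x_{l+1}-x_l\|\le\Gamma_n\operatorname{diam}\{x_l\}$, where $\Gamma_n$ depends only on $n$.

**Lemma 5.** *Let $(z_j)\subset\mathbb R^n$ and $(e_j)\subset[0,\infty)$ be bounded sequences, and let $\kappa>0$. Suppose that for every large integer $m$ there are numbers $\rho_i\ge0$, possibly depending on $m$, and constants $\theta_m,D_m\ge0$, such that $m\theta_m\to0$ and*
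$$\|z_i-z_j\|^2-\|z_{i+1}-z_j\|^2\ge\tfrac12e_i-5\rho_i-\kappa2^{i-j}e_{j-1}\qquad(m\le i\le j-m),\tag{5}$$
$$\sum_{i=m}^J\sqrt{\rho_i}\le\theta_m\sum_{i=0}^J\sqrt{e_i}+D_m\qquad(J\ge m).\tag{6}$$
*Then $\sum_i\sqrt{e_i}<\infty$.*

*Proof.* Fix $m$ and $J\ge2m$, and put $X=\sum_{i=0}^J\sqrt{e_i}$. For $m\le i\le J$ define
$$b_i=\sqrt{5\rho_i}+\sum_{j=i+m}^J\sqrt{\kappa2^{i-j}e_{j-1}},\qquad\hat z_i=\Big(z_i,\sum_{l=m}^{i-1}b_l\Big)\in\mathbb R^{n+1}.$$
By (6), $\sum b_i\lesssim(\theta_m+2^{-m/2})X+D_m$.

For $j>i$, the last coordinate contributes at least $b_i^2$ to $\|\hat z_i-\hat z_j\|^2-\|\hat z_{i+1}-\hat z_j\|^2$. So (5) gives
$$\|\hat z_i-\hat z_j\|^2\ge\|\hat z_{i+1}-\hat z_j\|^2+\tfrac12e_i\qquad(m\le i\le j-m,\ j\le J).$$
Taking $j=i+m$ shows that $\sqrt{e_i/2}\le\|\hat z_i-\hat z_{i+m}\|$. Applying the inequality $m$ times shows that $\|\hat z_{i+m}-\hat z_j\|\le\|\hat z_i-\hat z_j\|$ for $j\ge i+2m$. Each of the $m$ subsequences indexed by a residue class modulo $m$ is therefore self-contracted. Consequently
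$$\sum_{i=m}^{J-m}\sqrt{e_i/2}\le m\Gamma_{n+1}\Big(\operatorname{diam}\{z_j\}+\sum b_i\Big).$$
The remaining $2m$ terms of $X$ are bounded independently of $J$. Since $m(\theta_m+2^{-m/2})\to0$, we can fix $m$ so that $X\le\frac12X+D$, with $D$ independent of $J$. ∎

### Proof of Theorem 2

In case (a), Young's inequality gives $\varphi_t\ge-\Lambda\gamma(t)$, where $\Lambda=\lambda^{r'}/r'$ and $r'=r/(r-1)$. In the same way $c=O(\gamma)$. Thus $(\mathcal A)$ and $(\mathcal H_2)$ hold in all three cases, and convergence follows from Theorem 1.

For a large $T_0\ge1$, put
$$T_j=2^jT_0,\qquad I_j=[T_j,T_{j+1}],\qquad z_j=z(T_j),\qquad\ell_j=\int_{I_j}\|\dot z\|.$$
We must show that $\sum\ell_j<\infty$. We use $\ell_j^2\le T_j\int_{I_j}\|\dot z\|^2$ throughout.

**Cases (b) and (c).** Let $\tilde c=c$ in case (b), and $\tilde c=c+\gamma$ in case (c). Put
$$e_j=\int_{I_j}(E+2\tilde c),\qquad\rho_j=\int_{I_j}\tilde c.$$
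The sequence $(e_j)$ is bounded. It dominates $\rho_j$, $\int_{I_j}E_+$ and $\frac12\int_{I_j}\beta\Psi(z)$. Since $\tilde c$ is nonincreasing, the integral hypothesis gives $\sum\sqrt{\rho_j}<\infty$. So (6) holds with $\theta_m=0$.

Use (3) with $w=1$ in case (b), and (4) in case (c). Average over $s\in I_{j-1}$, first with $t=T_j$ and then with $t=T_{j+1}$. Since $E(T_{j+1})\ge-c(T_{j+1})\ge-e_j/T_j$, we obtain
$$T_jE(T_j)\lesssim e_{j-1},\qquad\ell_j^2\lesssim e_{j-1}+e_j.$$
For $j>i$, integrating (1) over $I_i$ with $\zeta=z_j$ gives
$$\|z_i-z_j\|^2-\|z_{i+1}-z_j\|^2\ge2e_i-4\rho_i-2T_iE(T_j).$$
This implies (5). Lemma 5 gives $\sum\sqrt{e_j}<\infty$, and hence $\sum\ell_j<\infty$.

**Case (a).** Choose $T_0$ so that $\nu\le-t\dot\gamma/\gamma\le\nu'$ on $[T_0,\infty)$, with $\nu>0$. Then $\gamma$ varies by a bounded factor on each $I_j$. Define
$$P=E+(r-1)\beta\Psi(z),\qquad W=-E/\gamma,\qquad W^*(t)=\max_{[T_0,t]}W,\qquad F=\gamma\,(W^*-W)\ge0.$$
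The maximum exists because $W$ is upper semicontinuous, and $W$ is finite by Lemma 2. The function $W^*$ is nondecreasing and bounded above by $\Lambda$. Put
$$W_j^*=W^*(T_j),\qquad e_j=\int_{I_j}(P_++F).$$
Since $F\le\Lambda\gamma+E_+$, Lemma 1 shows that $(e_j)$ is bounded.

We have $\sum T_j\gamma(T_j)<\infty$, and the increments of $W^*$ are summable. By the Cauchy–Schwarz inequality, for each $m\ge1$,
$$\sum_{j\ge m}\sqrt{d_{j,m}}<\infty,\qquad\text{where }d_{j,m}=T_j\gamma(T_j)\,(W^*_{j+1}-W^*_{j-m}).\tag{7}$$
This replaces the square-root integrability assumed in (b) and (c).

*Step 1: an inequality valid for both orders of the times.* Let $\mu=\beta(s)\psi(z(s))^{r-1}$. Apply (1) at $z(s)+\theta(\zeta-z(s))$, use the convexity of $\Phi$ and $\psi$, and let $\theta\downarrow0$. For $\zeta\in\operatorname{dom}\Phi\cap\operatorname{dom}\psi$ this gives
$$\langle\dot z(s),\zeta-z(s)\rangle\ge P(s)-\Phi(\zeta)-\mu\psi(\zeta).$$
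Young's inequality gives $\mu\psi(\zeta)\le\beta(t)\Psi(\zeta)+\gamma(t)\mu^{r'}/r'$. Moreover $\gamma(s)\mu^{r'}/r'=P(s)-E(s)$. Taking $\zeta=z(t)$, we obtain, for almost every $s$ and every $t>0$,
$$\langle\dot z(s),z(t)-z(s)\rangle\ge\Big(1-\frac{\gamma(t)}{\gamma(s)}\Big)P(s)+\gamma(t)\big(W(t)-W(s)\big).\tag{8}$$

*Step 2: energy estimates.* Inequality (3) with $w=1/\gamma$ gives, for almost every $s\ge T_0$ and every $t>s$,
$$W(t)\ge W(s)+\int_s^t\Big(\|\dot z\|^2-\frac{\nu'P_+}{\tau}\Big)\frac{d\tau}{\gamma}.$$
For $s\in I_{j-1}$ we have $W(s)\ge W^*_{j-1}-F(s)/\gamma(s)$. Averaging over such $s$, with $t=T_j$ and then with $t=T_{j+1}$, yields
$$T_j\gamma(T_j)\big(W^*_{j-1}-W(T_j)\big)\lesssim e_{j-1},\qquad\ell_j^2\lesssim e_{j-1}+e_j+d_{j,1}.\tag{9}$$

*Step 3: testing with an earlier point.* Let $m\ge2$ satisfy $2^{-\nu(m-1)}\le\frac12$. Let $i\ge m$ and $s\in I_i$. Choose $t\in[T_0,T_{i-m}]$ with $W(t)=W^*_{i-m}$. Multiplying (8) by $\gamma(s)/\gamma(t)$ and rearranging gives
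$$\Big(1-\frac{\gamma(s)}{\gamma(t)}\Big)P(s)\ge F(s)-\frac{d_{i,m}}{T_i}-\frac{\gamma(s)}{\gamma(t)}\|z(s)-z(t)\|\,\|\dot z(s)\|.$$
We have $\gamma(s)/\gamma(t)\le(t/T_i)^\nu$. If $I_l$ meets $(t,s)$, then $t/T_i\le\min(2^{-m},2^{l+1-i})$. Hence
$$\frac{\gamma(s)}{\gamma(t)}\|z(s)-z(t)\|\le2^{-\nu(m-1)/2}\,\bar\ell_i,\qquad\text{where }\bar\ell_i=\sum_{l=0}^i2^{-\nu(i-l)/2}\ell_l.$$
On $I_i$, set $R(s)=d_{i,m}/T_i+2^{-\nu(m-1)/2}\,\bar\ell_i\|\dot z(s)\|$. The coefficient of $P(s)$ above lies in $[\frac12,1]$, so
$$P_-\le2R,\qquad F\le P_++R.\tag{10}$$
Put $\rho_i=\int_{I_i}R$. Since $\ell_i\le\bar\ell_i$,
$$\sqrt{\rho_i}\le\sqrt{d_{i,m}}+2^{-\nu(m-1)/4}\,\bar\ell_i.$$
By (7) and (9),
$$\sum_{i\le J}\bar\ell_i\lesssim\sum_{i\le J}\ell_i\lesssim1+\sum_{i\le J}\sqrt{e_i}.$$
Thus (6) holds with $\theta_m\lesssim2^{-\nu m/4}$.

*Step 4: testing with a later point.* Let $s\in I_i$ and $j\ge i+m$, and take $t=T_j$ in (8). The coefficient of $P(s)$ again lies in $[\frac12,1]$. By (10), the first term on the right of (8) is at least
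$$\tfrac12P_+-P_-\ge\tfrac14(P_++F)-\tfrac94R.$$
Since $W(s)\le W^*_{j-1}$, (9) bounds the second term below by a constant multiple of $-e_{j-1}/T_j$. Integration over $I_i$ gives (5), with $\kappa$ independent of $m$.

Lemma 5 now yields $\sum\sqrt{e_j}<\infty$. By (7) and (9), $\sum\ell_j<\infty$. ∎

## 4. COUNTEREXAMPLES: SLOW AND FAST PENALTIES

### Slow penalties

**Theorem 3.** *Suppose that:*

- *$t\dot\beta/\beta$ lies between two positive constants for large $t$;*
- *$t/\beta(t)$ is monotone for large $t$;*
- *$\int_0^\infty dt/\beta=\infty$.*

*Let $\Psi(u,y)=\frac12y^2$ on $\mathbb R^2$. Then there are a Lipschitz convex $\Phi$ and a trajectory of infinite length that converges to a point of $S$.*

We prescribe the curve and then fit a convex function to it. For autonomous flows this approach appears in [12].

*Proof.* Choose $T_0$ so that the first two hypotheses hold from $T_0$ on, with $t\dot\beta/\beta\ge\nu>0$. Keep the notation $T_j,I_j$, and put
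$$\beta_j=\beta(T_j),\qquad\omega_j=\min_{i\le j}T_i/\beta_i,\qquad\Omega_j=\sum_{i\le j}\omega_i,\qquad a_j=\omega_j/\Omega_j.$$
The hypotheses give $\Omega_j\to\infty$. The sequence $(a_j)$ decreases to $0$, and by the Abel–Dini theorem
$$\sum a_j=\infty,\qquad\sum a_j^2\beta_j/T_j\le\sum\omega_j/\Omega_j^2<\infty.$$
Moreover $\omega_{j+1}\beta_{j+1}\ge\min(2,2^\nu)\,\omega_j\beta_j$ and $\Omega_{j+1}/\Omega_j\to1$. Hence $a_i\beta_i\lesssim a_j\beta_j$ for $i\le j$.

*The curve.* Define a continuous function $\lambda$ by $\lambda=1$ on $[0,T_0]$ and $\dot\lambda=\alpha a_j^2\beta_j/T_j^2$ on $I_j$. It is bounded, and $t\dot\lambda\le\nu/2$ if $\alpha>0$ is small.

Let $y$ solve $\dot y+\beta y=\lambda$, and put $w=-\dot y$. Take $y(0)$ so large that $w>0$ on $[0,T_0]$ and $w(T_0)\ge\nu/(2T_0\beta_0)$. For almost every $t\ge T_0$,
$$\dot w+(\beta-\dot\beta/\beta)w=\lambda\dot\beta/\beta-\dot\lambda\ge\nu/(2t).$$
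The function $\nu/(2t\beta)$ satisfies the opposite inequality. By comparison, $-\dot y\ge\nu/(2t\beta)$ on $[T_0,\infty)$. Thus $y$ is positive and decreasing. It tends to $0$ because $\beta\to\infty$.

Fix a nonzero $\chi\in C_c^\infty(1,2)$ with $0\le\chi\le1$. Set $u=0$ on $[0,T_0]$ and $u(t)=\alpha'a_j\chi(t/T_j)$ on $I_j$, where $\alpha'>0$. The curve $z=(u,y)$ tends to $0$ and has infinite length.

For $s\in I_j$ and all $t\ge0$ we claim, with a constant independent of $\alpha'$, that
$$|u(s)-u(t)|\lesssim\alpha'a_j\beta_j\,|y(s)-y(t)|.$$
For $t\le T_{j+2}$, this follows from $|\dot u|\lesssim\alpha'a_i\beta_i|\dot y|\lesssim\alpha'a_j\beta_j|\dot y|$ on each $I_i$ with $i\le j+1$. For $t>T_{j+2}$, it follows from $|u(s)-u(t)|\le\alpha'a_j$ and $y(s)-y(t)\gtrsim1/\beta_j$.

Also $|\ddot u(s)|\lesssim\alpha'a_j/T_j^2$. For small $\alpha'$ we therefore have, for almost every $s$ and every $t$,
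$$|\ddot u(s)|\,|u(s)-u(t)|\le\dot\lambda(s)\,|y(s)-y(t)|.\tag{11}$$

*The function.* Define affine functions
$$A_s(U,Y)=-\dot u(s)U-\lambda(s)Y+\int_0^s(\ddot uu+\dot\lambda y),$$
and let $\Phi=\sup_{s\ge0}A_s$. We have
$$\partial_sA_s(z(t))=\ddot u(s)\big(u(s)-u(t)\big)+\dot\lambda(s)\big(y(s)-y(t)\big).$$
By (11), this is nonnegative for $s<t$ and nonpositive for $s>t$. So the supremum at $z(t)$ is attained at $s=t$. The slopes are bounded, so $\Phi$ is finite and Lipschitz.

It follows that $(-\dot u(t),-\lambda(t))\in\partial\Phi(z(t))$, which is (MAG). In the limit, $(0,-\lambda(\infty))\in\partial\Phi(0)$, so $0\in S$. Subtracting $\Phi(0)$ gives our normalization. ∎

### Fast penalties

**Theorem 4.** *Suppose that $t\dot\beta/\beta\to\infty$, and let $\omega:(0,1)\to(0,\infty)$ be any function. Let $\Psi(u,y)=\frac12y^2$ on $\mathbb R^2\times\mathbb R$. Then there is a closed convex $\Phi\ge0$, with $\Phi(0)=0$, such that:*

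- *$(\mathcal H_0)$ and $(\mathcal H_1)$ hold;*
- *the first coordinate of one trajectory makes at least $\omega(\eta)$ jumps of size $\eta$, along a sequence $\eta\to0$.*

Take $\beta=e^t$ and $\omega(\eta)=\eta^{-3}$. We see that $(\mathcal H_0)$–$(\mathcal H_2)$ imply neither finite length nor (2) on the whole half-line. In particular, the exceptional set in Theorem 1(i) cannot be removed.

*Proof.* Since $\beta$ grows faster than every power, $(\mathcal H_1)$ holds.

*Step 1: polyhedral functions.* Call a function *admissible* if it is the maximum of $0$ and finitely many pieces $f_i(u)-\mu_iy$, where $\mu_i>0$ and $f_i$ is affine with $f_i(0)<0$.

For an admissible $\Phi^\circ$, let $z^\circ=(u,y)$ be the trajectory starting at $(\frac14,0,\frac14)$. It exists and is unique, because $\beta(t)\nabla\Psi$ is a Lipschitz perturbation of $\partial\Phi^\circ$ on bounded time intervals [9, Chapter III].

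Here $c=0$, so the distance from $z^\circ$ to each point of $S$ is nonincreasing. In particular $\|z^\circ\|\le\frac12$. Since $E\ge0$ is integrable, some cluster point lies in $S$. Hence $z^\circ(t)\to(p,0)$, with $f_i(p)\le0$ for all $i$.

Also $\dot y\ge-\beta y$, so $y>0$. Choose $\rho\in(0,\frac14)$ such that all $f_i$ are negative on the disc $|u|\le\rho$. In this disc $\dot u=0$, so $|p|\ge\rho$.

*Step 2: adding $N$ jumps.* Fix $\eta<\rho/4$ and $N$. Fix an arbitrarily large $T^\circ$ with $\|z^\circ(T^\circ)-(p,0)\|\le\eta/4$. We add pieces that leave the trajectory unchanged on $[0,T^\circ]$ and produce $N$ later jumps of size $\eta$.

Identify $\mathbb R^2$ with $\mathbb C$, and put
$$p_0=p,\qquad p_j=4\eta\frac p{|p|}\big(e^{\mathrm i\alpha}\cos^2\alpha\big)^{j-1}\quad(1\le j\le n).$$
Take $\alpha>0$ small and $n=\lceil(N+2)\pi/\alpha\rceil$. Then the first coordinate of $p_j$ passes at least $N$ times between $(-\infty,-\eta]$ and $[\eta,\infty)$. The increments $\Delta_j=p_j-p_{j-1}$ satisfy $|\Delta_j|\le1$ and $\langle\Delta_j,p_j\rangle<0$. All the old $f_i$ are nonpositive on the polygonal line through the $p_j$.

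Let $\theta=\eta^2/(32(n+1))$. For large $T$, set $\tau_j=\theta^jT$, $s_0=T$ and $s_j=s_{j-1}+\tau_j\le2T$. Add the $n$ pieces given by
$$\tilde f_j(u)=\langle\Delta_j,p_j-u\rangle/\tau_j,\qquad\tilde\mu_j=\sqrt{\beta(s_{j-1})/T}.$$
The resulting function is admissible. Denote its trajectory by $z=(u,y)$.

For $|u|\le\frac12$ we have $|\tilde f_j(u)|\le1/\tau_j$, whereas $T\tilde\mu_j\to\infty$ as $T\to\infty$. For large $T$ the new pieces are therefore negative along $z^\circ([0,T^\circ])$, and $z=z^\circ$ on $[0,T^\circ]$.

Call $[T^\circ,T]$ stage $0$, with $\tilde f_0=0$ and $\tilde\mu_0=0$, and call $[s_{j-1},s_j]$ stage $j$. Let $\bar u=p$ on stage $0$, and let $\bar u$ move affinely from $p_{j-1}$ to $p_j$ on stage $j$. On stage $j$ we then have $\dot{\bar u}=-\nabla\tilde f_j$ and $\tilde f_j(\bar u)\ge0$.

Put $\bar y=\sqrt{\theta/(T\beta)}$ and $\bar z=(\bar u,\bar y)$. For large $T$, (1) gives on stage $j$
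$$\begin{aligned}\frac d{dt}\tfrac12\|z-\bar z\|^2&\le\big[\varphi_t(\bar z)-\tilde f_j(\bar u)\big]+\big[\tilde f_j(u)-\varphi_t(z)\big]+|\dot{\bar y}|\\&\le\frac\theta{2T}+\frac{\mathbf 1_{j\ge2}}{\tau_{j-1}}+\sum_{i>j}\Big(\frac1{\tau_i}-\tilde\mu_i\bar y\Big)_++\frac{\tilde\mu_j^2}{2\beta}+|\dot{\bar y}|.\end{aligned}$$
Over all stages, the first two terms have integral at most $n\theta$. The last has integral $o(1)$ as $T\to\infty$.

For the other two terms, substitute $t=T\sigma$. The integrands become
$$\sum_{i>j}\Big(\theta^{-i}-\sqrt{\theta\beta(s_{i-1})/\beta(T\sigma)}\Big)_+\qquad\text{and, for }j\ge1,\qquad\frac{\beta(s_{j-1})}{2\beta(T\sigma)}.$$
They are bounded uniformly in $T$. They tend to $0$ inside each stage, because $\beta(T\sigma')/\beta(T\sigma)\to\infty$ for $0<\sigma<\sigma'$. By dominated convergence,
$$\sup_{[T^\circ,s_n]}\tfrac12\|z-\bar z\|^2\le\eta^2/32+n\theta+o(1)<\eta^2/8$$
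for large $T$. Hence $\|z-\bar z\|<\eta/2$, which gives the $N$ jumps before time $2T$.

*Step 3: iteration.* Start from $\Phi^\circ=0$ and repeat Step 2. At the $l$-th repetition, take $\eta\le1/l$ and $N\ge\omega(\eta)$. Take $T^\circ$ beyond the preceding value of $2T$, and take $T$ so large that $1/\tau_n\le1/l$.

Let $\Phi$ be the supremum of the resulting functions $\Phi_l$. On each bounded interval the trajectories eventually coincide, and so they define a curve $z$. On such an interval, for large $l$, all pieces added after the $l$-th repetition are negative along $z$. Thus $\Phi(z(t))=\Phi_l(z(t))$ and $\partial\Phi_l(z(t))\subset\partial\Phi(z(t))$. So $z$ is a trajectory for $\Phi$, and it has the required jumps.

It remains to check $(\mathcal H_0)$. The coefficients of the affine functions $f_i$ used in the construction tend to $0$. Together with the zero function, they form a compact family whose maximum is $\Phi(\cdot,0)$. Every subgradient of $\Phi(\cdot,0)$ at $u$ is therefore a convex combination of gradients of members active at $u$.

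Each active member extends to an affine minorant of $\Phi$ that is exact at $(u,0)$. Since $N_C=\{0\}\times\mathbb R$ on $C$, we get $\partial\Phi+N_C=\partial(\Phi+\delta_C)$, which is maximal monotone. ∎

## 5. COUPLED SYSTEMS AND THE FORM $\epsilon(s)\to0$

Let $A,B$ be bounded linear operators, and take $\Phi(x,y)=f(x)+g(y)$ and $\Psi(x,y)=\frac12\|Ax-By\|^2$. Then (MAG) is the system used in [1] for domain decomposition and potential games:
$$\dot x+\partial f(x)+\beta A^*(Ax-By)\ni0,\qquad\dot y+\partial g(y)+\beta B^*(By-Ax)\ni0.$$
Suppose that the problem $\min\{f(x)+g(y):Ax=By\}$ has a solution with a Lagrange multiplier $\xi$. Then $\Phi\ge-\|\xi\|\,\|Ax-By\|$ and $c\le\|\xi\|^2/\beta$.

**Corollary.** *For this system, with such a multiplier:*

- *(i) In any Hilbert space, if $\beta=(1+t)^b$ with $b>1$, then (2) holds on $[0,\infty)$ with*
$$M=(16+8b)\Big(\operatorname{dist}^2(z(0),S)+\frac{2\|\xi\|^2}{b-1}\Big).$$
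- *(ii) In finite dimension, suppose that $\int_0^\infty dt/\beta<\infty$ and that $t\dot\beta/\beta$ has a finite limit. Then all trajectories have finite length.*
- *(iii) In finite dimension, suppose that $t\dot\beta/\beta\to\infty$, that $(\mathcal H_2)$ holds, and that $f,g$ are finite valued. Then all trajectories have finite length.*

*Proof.* Part (i) is Theorem 1(ii). In (ii), integrability of $1/\beta$ forces the limit to be at least $1$, so Theorem 2(a) applies with $r=2$. In (iii), $(\mathcal Q)$ holds with $r=2$ and $\beta\ge t^2$ eventually, so Theorem 2(c) applies. ∎

Length is invariant under changes of time. As in [1], the substitution $t=\int_0^s\epsilon$, $\beta(t)=1/\epsilon(s)$ transforms
$$\dot w+\epsilon(s)\partial\Phi(w)+\partial\Psi(w)\ni0$$
into (MAG). Take $\epsilon(s)=(1+s)^{-\alpha}$ with $0<\alpha\le1$. Then $\beta(t)=(1+(1-\alpha)t)^{\alpha/(1-\alpha)}$ for $\alpha<1$, and $\beta(t)=e^t$ for $\alpha=1$.

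For finite dimensional problems with $\Psi=\frac12\operatorname{dist}^2(\cdot,C)$ and $S\neq\emptyset$, Theorems 2–4 settle this family:

- Finite length holds for all data satisfying $(\mathcal H_0)$ if and only if $\frac12<\alpha<1$.
- Finite length holds for all data with finite valued $\Phi$ if and only if $\frac12<\alpha\le1$.

## 6. PERSPECTIVES

The following questions are not settled here.

- Can the lower bound on $t\dot\beta/\beta$ be removed from Theorem 2(a)?
- Is the square-root condition of Theorem 2(b) optimal for general penalties?
- Do the alternating algorithms of [1] satisfy the same bounds?
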